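# Locality-Preserving Frame Averaging at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes a backbone network exactly equivariant without loss of expressive power. It does not preserve locality: the frame is computed from the whole input, so every output can depend on every input point. The known black-box remedy gives each point its own frame, which multiplies the cost by the number of points in the receptive field. We show that this factor can be removed. For a backbone of receptive radius $r$, inputs of doubling dimension $D$, and any $R\ge 2r$, we construct an exactly equivariant model of receptive radius $R$ that satisfies the approximation bound of frame averaging. The model depends on a seed that is drawn once, and these properties hold for every seed. On each input, however dense or symmetric, the expected backbone cost is $\exp(O(Dr/R))$ forward passes. In particular, $1+\varepsilon$ passes suffice at radius $O(Dr/\varepsilon)$. For point clouds in $\mathbb R^d$, $d\ge 2$, we prove a matching lower bound $\exp(\Omega(dr/R))$ for all non-adaptive black-box methods. We also prove that without a seed, one frame per point is asymptotically optimal among such methods.

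## 1 Introduction

Networks for large point clouds and graphs are often *local*: the output at a site $x$ depends only on the ball $B(x,r)$ around it. Locality makes the predicted energies of distant molecules add up, and it lets a model be evaluated on one part of a system at a time. Such networks should also respect a symmetry group $G$.

Puny et al. (2022) impose symmetry on an arbitrary backbone $\Phi$ by *frame averaging* (FA),
$$
\langle\Phi\rangle_{\mathcal F}(X)=\frac1{|\mathcal F(X)|}\sum_{g\in\mathcal F(X)}g\cdot\Phi(g^{-1}X),\tag{1}
$$
where the frame $\mathcal F(X)\subset G$ satisfies $\mathcal F(gX)=g\mathcal F(X)$. Their Theorem 1 says that (1) is equivariant. Their Theorem 4 bounds its error on an equivariant target by the error of the backbone. Locality, however, is lost. Moving a distant point turns the principal axes of a cloud, for example, and so can change every prediction.

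One can restore locality by symmetrizing each ball $B(x,r)$ separately. The backbone then processes $\sum_x|B(x,r)|$ sites instead of $n$. Pozdnyakov and Ceriotti (2023) point out that this overhead is very large for message-passing backbones. The existing ways around it modify the layers of the network.

We keep the backbone as a black box and let many sites share one frame. The difficulty is to choose these groups of sites. A regular polygon has no equivariant partition into arcs of intermediate size, and an ordinary random partition is equivariant only in distribution. We therefore attach random numbers to the congruence classes of patches, which keeps equivariance exact. Such randomness cannot break ties between congruent patches, but congruent patches need only one evaluation of the backbone. We show that this saving pays for the unbroken ties.

For point clouds in $\mathbb R^d$ the outcome is as follows. One pass means processing $n$ sites.

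| Method | Receptive radius | Backbone passes |
|---|---|---|
| Global frames | unbounded | $1$ with a minimal frame |
| One frame per site | $r$ | $\frac1n\sum_x\lvert B(x,r)\rvert$, unbounded in the density |
| Theorem 1 | any $R\ge2r$ | at most $e^{O(dr/R)}$ in expectation |
| Lower bound (Theorem 2) | $R$ | at least $e^{dr/(8R)}$ in the worst case |

Theorem 1 is proved for general groups and frames, so it also applies to graphs.

## 2 Local Frame Averaging

### 2.1 Local models and their symmetrization

Let $G$ act on a set $\mathcal S$ of possible sites and on a set $\mathcal X$ of inputs. Each input $X$ has a finite nonempty site set $S(X)\subset\mathcal S$, with a metric $d_X$ that may take the value $\infty$. Closed balls are denoted $B_X(x,t)$, or $B(x,t)$. Each nonempty $A\subset S(X)$ defines a restriction $X|A\in\mathcal X$ with site set $A$. Inputs in the same orbit are called *congruent*. We assume:

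- **(A1)** $X|S(X)=X$, and $(X|A)|A'=X|A'$ for $A'\subset A$.
- **(A2)** $S(gX)=gS(X)$, $(gX)|gA=g(X|A)$, and $d_{gX}(gx,gy)=d_X(x,y)$.
- **(A3)** If $B_X(x,t)\subset A$, then $B_{X|A}(x,t)=B_X(x,t)$.
- **(A4)** Each input has a *code* in $\{0,1\}^{\mathbb N}$, and two inputs have the same code exactly when they are congruent.

The last assumption only says that there are at most continuum many orbits. Section 3 gives examples.

Let $\rho$ be a representation of $G$ on a normed space $W$. Then $g$ maps $W^{S(X)}$ to $W^{S(gX)}$ by $(g\cdot v)_{gx}=\rho(g)v_x$. A *model* $\Phi$ assigns to each input an element of $W^{S(X)}$. It is *equivariant* if $\Phi(gX)=g\cdot\Phi(X)$. It is *$t$-local* if $\Phi(X)_x=\Phi(X|B(x,t))_x$. In that case (A1) and (A3) give $\Phi(X)_x=\Phi(X|A)_x$ for every $A\supset B(x,t)$.

**Frames.** A frame is a nonempty set $\mathcal F(X)\subset G$ with $\mathcal F(gX)=g\mathcal F(X)$. It is a union of cosets $G_Xg$ of the stabilizer $G_X$. We call it an *$m$-pass frame* if there are always at most $m$ cosets. A one-pass frame always exists: fix a representative of each orbit, and take all $g$ for which $g^{-1}X$ is that representative (Lin et al., 2024; Ma et al., 2024).

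Small patches can have infinite stabilizers, so we write (1) in a form that allows them. Assume that all stabilizers are finite, or that $W$ is Euclidean and $\rho$ is orthogonal. Let $\Pi_X$ be the Haar average over the closure of the group by which $G_X$ acts on $W^{S(X)}$. If $g_1,\dots,g_k$ represent the cosets in $\mathcal F(X)$, put
$$
\langle\Phi\rangle_{\mathcal F}(X)=\frac1k\sum_{i=1}^k\Pi_X\big(g_i\cdot\Phi(g_i^{-1}X)\big).\tag{2}
$$
This does not depend on the representatives, and it equals (1) when $\mathcal F(X)$ is finite.

**Definition 1.** An *$(r,R)$-patch system* assigns to each input $X$ and site $x$ a nonempty family $\mathcal P(X,x)$ of sets $P$ with $B(x,r)\subset P\subset S(X)$, such that
$$
\mathcal P(gX,gx)=g\mathcal P(X,x),\qquad \mathcal P(X|B(x,R),x)=\mathcal P(X,x).
$$
These sets are the *patches* of $X$. The *load* of a family of patches is the sum of $|P|$ over one patch from each congruence class of the restrictions $X|P$. We write $\operatorname{load}(X)$ for the load of all patches of $X$. The *local frame average* is
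$$
\langle\Phi\rangle_{\mathcal F,\mathcal P}(X)_x=\frac1{|\mathcal P(X,x)|}\sum_{P\in\mathcal P(X,x)}\langle\Phi\rangle_{\mathcal F}(X|P)_x.\tag{3}
$$

The *cost* of an evaluation is the total number of sites in the inputs given to the backbone. Congruent patches produce the same backbone inputs in (2). Hence, with an $m$-pass frame, evaluating (3) at all sites costs at most $m\operatorname{load}(X)$.

### 2.2 Equivariance, expressive power and cost

For $K\subset\mathcal X$, write $\|\Phi\|_K=\sup_{X\in K}\max_x\|\Phi(X)_x\|$. Let $X$ range over $K$, let $P$ range over the patches of $X$, and let $g$ range over $\mathcal F(X|P)$. Define
$$
K_1=\{g^{-1}(X|P)\},\qquad K_2=\{g^{-1}X\},
$$
and let $c$ be an upper bound for $\|\rho(g)\|_{\rm op}$ over these $g$. For orthogonal $\rho$ we can take $c=1$.

Given $R$, we say that $X$ has *dimension at most $D$* if every ball of radius $t\le R$ is covered by at most $2^D$ balls of radius $t/2$. A *seed* is a countable family of positive numbers, drawn independently from the exponential distribution of mean one.

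**Theorem 1 (Local frame averaging).** There is an absolute constant $C$ with the following property. For all $r>0$, $R\ge2r$ and $D\ge1$, one can assign an $(r,R)$-patch system $\mathcal P$ to each seed so that, for every $m$-pass frame $\mathcal F$ and every model $\Phi$:

1. For every seed, $\langle\Phi\rangle_{\mathcal F,\mathcal P}$ is equivariant and $R$-local.
2. For every seed and every equivariant $\Psi$,
$$
\|\Psi-\langle\Phi\rangle_{\mathcal F,\mathcal P}\|_K\le
\begin{cases}c\,\|\Psi-\Phi\|_{K_1}&\text{if $\Psi$ is $r$-local},\\ c\,\|\Psi-\Phi\|_{K_2}&\text{if $\Phi$ is $r$-local}.\end{cases}
$$
3. For every input with $n$ sites and dimension at most $D$, the expected cost is at most
$$
m\,e^{CDr/R}\,n .
$$

The proof is in Appendix A.3. We make three remarks.

First, if every input consists of a single site, then (3) is ordinary FA, and parts 1 and 2 are Theorems 1 and 4 of Puny et al. (2022). The new content is that locality and the cost bound can be added together.

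Second, the seed is a fixed part of the model. It is independent of the backbone and is not redrawn between inputs. By linearity of expectation, for any finite data set of dimension at most $D$ there is one seed that meets the bound on the total cost.

Third, the number of passes does not depend on $n$, on the density of the sites, or on how symmetric the input is. With a one-pass frame it is $O(1)$ at $R=2Dr$, and at most $1+\varepsilon$ at $R=O(Dr/\varepsilon)$ for $0<\varepsilon\le1$.

### 2.3 Construction of the patches

Write $A^+=\bigcup_{x\in A}B(x,r)$. The construction proceeds in rounds. A round has a scale $\ell\le R/2$ and a parameter
$$
a=100\,Dr/\ell .
$$
It starts from a slowly varying partition of unity.

**Lemma 1.** Every input carries equivariantly defined functions $\varphi_u:S(X)\to[0,1]$, $u\in S(X)$, with $\sum_u\varphi_u=1$. Each $\varphi_u$ vanishes outside $B(u,\ell)$, and $\varphi_u(x)$ is determined by $X|B(x,2\ell)$. If $X$ has dimension at most $D$, then for every $x$:

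1. $\sum_u\max_{B(x,r)}\varphi_u\le e^a$.
2. $B(x,r)$ is covered by at most $e^a$ sets $A$ of diameter at most $\ell$, each with $\sum_u\min_A\varphi_u\ge e^{-a}$. If $a\le1$, the single set $A=B(x,r)$ suffices.

Let $U$ be the set of sites that have no patches at the start of round $j$.

**Pieces.** For nonempty $Q\subset U$, define
$$
\mu(Q)=\sum_u\operatorname{Leb}\big\{\theta>0:\{y\in U:\varphi_u(y)>\theta\}=Q\big\}.
$$
The sets with $\mu(Q)>0$ are called *pieces*. They have diameter at most $2\ell$.

**Types and clocks.** The code of a piece $Q$ is the code of $X|Q^+$. Consider the pieces within distance $\ell$ of $Q$ whose code differs from that of $Q$. The *key* of $Q$ is the shortest prefix of its code that is not a prefix of any of their codes. The *type* of $Q$ is the pair (code, key). Two pieces of different types within distance $\ell$ of each other have different keys.

The seed has one entry for each round and each finite binary string. The *clock* $\xi_\tau$ of a type $\tau$ is the entry for round $j$ and the key of $\tau$. We also write

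- $s_\tau$ for the common value of $|Q^+|$ over pieces of type $\tau$;
- $\mu_\tau$ for the total weight of these pieces;
- $f_\tau(y)$ for the total weight of those that contain $y$.

**Colors.** Put $\eta=e^{4a}$ if $a>1$, and $\eta=6$ if $a\le1$. A site $y\in U$ takes as its *color* the type that minimizes $\xi_\tau/f_\tau(y)$ among types with $f_\tau(y)>0$. Ties are broken by a fixed order on keys. If the minimum exceeds $\eta$, the site is instead *blank*. To *serve* a site $y$ of color $\tau$ means to set
$$
\mathcal P(X,y)=\{Q^+: Q\text{ is a piece of type }\tau,\ y\in Q\}.
$$
Serving any number of sites of color $\tau$ adds at most $s_\tau$ to the load.

**Rounds with $a>1$.** Serve every site that is not blank.

**Rounds with $a\le1$.** Put $M=900$, and let $\Omega_\tau$ be the set of sites of color $\tau$. Join two sites of $\Omega_\tau$ if their distance is at most $\ell$. Call a connected component *small* if its diameter is at most $2M\ell$. Let $\Lambda_\tau$ be the union of the other components.

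- Each site of a small component $A$ receives the single patch $A^+$.
- A site $y\in\Lambda_\tau$ is *rich* if $|\Lambda_\tau^+\cap B(y,3M\ell)|\ge s_\tau$. Serve every site of $\Lambda_\tau$ within distance $4M\ell$ of a rich site of $\Lambda_\tau$.

Small components are the places where the clocks have broken the symmetry. A rich site certifies that one evaluation will handle enough sites to pay for itself.

**Lemma 2 (One round).** Let $X$ have dimension at most $D$. Let $L$ be the load of the patches assigned in a round, and let $U'$ be the set of sites still without patches after it. Conditionally on the earlier rounds,
$$
\begin{aligned}
&\mathbb E\,L\le e^{5a}|U^+|, &&\mathbb E\,|U'^+|\le e^{-19a}|U^+| &&\text{if }a>1,\\
&\mathbb E\,\big(L+|U'^+|\big)\le e^{2a}|U^+|, &&\mathbb E\,|U'^+|\le \tfrac14|U^+| &&\text{if }a\le1.
\end{aligned}
$$

We run rounds $j=0,1,\dots$ at scales $\ell_j=2^{-j}\ell_0$, where $\ell_0$ is a small absolute multiple of $R$. A site $y$ that never receives a patch gets $B(y,r)$. Once $\ell_j$ is below the least distance between sites, all pieces and components are singletons, and every remaining site ends up with its own ball. The computation can therefore stop at that round, whatever the seed.

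### 2.4 Optimality

For the lower bounds, inputs are finite subsets of $\mathbb R^d$ with labels in $\mathbb N$. The group is $G=E(d)$, and $W=\mathbb R$ with trivial $\rho$. Backbones are $r$-local and already translation equivariant, so only rotations and reflections remain to be enforced.

**Definition 2.** An *$(r,R)$-symmetrizer* receives $X$ and a random seed of any kind, and chooses finitely many clouds $Y_i$. It obtains the values $\Phi(Y_i)$ and computes an output $T\Phi(X)\in\mathbb R^{S(X)}$ by an arbitrary rule. For every seed and every backbone $\Phi$, the model $T\Phi$ must be equivariant and $R$-local, and must equal $\Phi$ if $\Phi$ is equivariant. Its cost is $\sum_i|S(Y_i)|$.

The queries need not be parts of $X$, and the rule need not be linear. The queries are non-adaptive, as they are for frames, weighted frames, and canonicalizations chosen independently of the backbone.

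**Theorem 2 (Lower bound).** Let $d\ge2$ and $R\ge2r$. Every $(r,R)$-symmetrizer satisfies
$$
\sup_X\frac{\mathbb E\operatorname{cost}(X)}{|S(X)|}\ge\Big(1+\frac r{2R}\Big)^{\lfloor d/2\rfloor}\ge e^{dr/(8R)}.
$$

**Theorem 3 (The seed is necessary).** Let $d\ge2$ and $R\ge2r$, and consider an $(r,R)$-symmetrizer without a seed. For all $\varepsilon\in(0,1)$ and $k>0$ there is an input $X$ with
$$
\operatorname{cost}(X)\ge(1-\varepsilon)\sum_x|B(x,r)|\ge k\,|S(X)|.
$$

The proofs are in Appendix A.4. Theorem 3 also shows that the loss of locality in (1) cannot be repaired by a better frame. No frame for $E(d)$ with a bounded number of passes turns all $r$-local backbones into $R$-local models, for any finite $R$.

## 3 Model instances

### 3.1 Point clouds, Euclidean motions

Inputs are labeled finite subsets of $\mathbb R^d$ with the Euclidean metric, and $G=E(d)$. A volume argument covers each ball by $5^d$ balls of half the radius, so every input has dimension at most $3d$. With a one-pass frame, (3) is a symmetrizer in the sense of Definition 2. Theorems 1 and 2 give:

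**Corollary 1.** For $d\ge2$ and $R\ge2r$, the optimal worst-case expected number of passes of an $(r,R)$-symmetrizer is $\exp(\Theta(dr/R))$, with absolute implied constants.

The patches are chosen by discrete decisions, so they can jump as the points move. The jumps can be confined to a null set (Appendix A.5).

**Proposition 1.** For labels in $\mathbb N$, the codes can be chosen so that the following holds. Fix any seed, any number $n$ of points, and their labels. Then the patches, viewed as sets of indices, are locally constant at almost every configuration in $\mathbb R^{dn}$.

### 3.2 Graphs, permutations

Inputs are finite graphs whose vertices are identifiers in $\mathbb N$, possibly with real features. The metric is the path metric, restrictions are induced subgraphs, and $G$ permutes the identifiers. A message-passing network with $r$ layers that reads the identifiers is $r$-local but not equivariant. Canonical labeling provides a one-pass frame. If all $R$-balls have at most $b\ge2$ vertices, we may take $D=\log_2b$.

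**Corollary 2.** On such graphs, the network can be made exactly permutation equivariant and $R$-local, with the approximation bound of Theorem 1, using $b^{O(r/R)}$ passes in expectation. On graphs of bounded doubling dimension, $1+O(r/R)$ passes suffice.

## 4 Previous works

**Global frames.** Since Puny et al. (2022), frames have been learned (Kaba et al., 2023) and reduced to a single pass (Lin et al., 2024; Ma et al., 2024). Dym et al. (2024) showed that unweighted frames are often discontinuous, and constructed weighted frames that preserve continuity. Siegel et al. (2026) proved approximation rates. These results do not provide a finite receptive radius.

**Local frames.** The closest work is that of Pozdnyakov and Ceriotti (2023), who symmetrize a black-box backbone separately at each atom. Their operator is smooth, which ours is not, but it pays the factor $\frac1n\sum_x|B(x,r)|$ for message passing. Per-site symmetrization also appears in the FA-Local-PointNet of Puny et al. (2022) and, for graphs, in Niepert et al. (2016). Wang and Zhang (2022) and Lippmann et al. (2025) avoid the overhead by building local frames into the messages. This changes the architecture, so our lower bounds do not apply to them.

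**Decompositions and local consistency.** Our proofs borrow several ideas.

- Trade-offs between radius and overlap, without a symmetry requirement, go back to Awerbuch and Peleg (1990). Gupta et al. (2003) treated doubling metrics.
- Building nets one scale at a time is standard in distributed computing (Kuhn et al., 2005).
- Our coloring is the rounding of Kleinberg and Tardos (2002), in the exponential-clock form of Buchbinder et al. (2013).
- Choosing positions by hashing their content is the idea of winnowing (Schleimer et al., 2003). The synchronizing sets of Kempa and Kociumaka (2019) treat the periodic parts of a string separately, as we treat large components.
- The use of Ramsey theory against deterministic local algorithms follows Naor and Stockmeyer (1995).

What we add is an exactly equivariant cover whose load, counted up to congruence, achieves the optimal trade-off in general doubling spaces.

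## 5 Conclusions

Frame averaging can preserve locality as well as expressive power, at a backbone cost arbitrarily close to one pass. For point clouds, the trade-off between radius and cost is determined up to an absolute constant in the exponent.

The results have limitations. The constant $C$ from our proof is large, and we report no experiments. The cost counts backbone work only. Choosing the patches is a separate step, independent of the backbone, which canonicalizes up to $\sum_x|B(x,R)|$ pieces per round. The resulting model need not be continuous everywhere. It remains open how much of the saving survives when continuity is required, and whether adaptive queries can improve on Theorem 2.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $\lambda=2^D$. Every estimate involving $\lambda$ assumes that $X$ has dimension at most $D$. The definitions apply to all inputs.

**A fractional net.** We define positive weights $w_s$ on the sites, and write $w_s(A)=\sum_{u\in A}w_s(u)$. If $s$ is less than the least distance between sites, set $w_s\equiv1$. Otherwise set
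$$
w_s(u)=\frac{w_{s/2}(u)}{w_{s/2}(B(u,s))}.
$$
The recursion also holds at the small scales, so it may be started at any sufficiently small scale. By induction, $w_s$ is equivariantly defined and $w_s(u)$ is determined by $X|B(u,2s)$. We claim that
$$
w_s(A)\le1\ \text{ if }\operatorname{diam}A\le s,\qquad w_s(B(x,2s))\ge\lambda^{-4}\ \text{ if }4s\le R.\tag{4}
$$

The first bound holds because $A\subset B(u,s)$ for all $u\in A$. The second is clear at small scales, and we prove it by induction. Let $F(t)=w_{s/2}(B(x,t))$, so that $F(s)\ge\lambda^{-4}$. The ball $B(x,4s)$ is covered by $\lambda^4$ balls of radius $s/4$, so $F(3s)\le\lambda^4$. The definition gives $w_s(B(x,t))\ge F(t)/F(t+s)$. Therefore
$$
w_s(B(x,2s))\ge\max\Big\{\frac{F(s)}{F(2s)},\frac{F(2s)}{F(3s)}\Big\}\ge\Big(\frac{F(s)}{F(3s)}\Big)^{1/2}\ge\lambda^{-4}.
$$

**The partition of unity.** Take $w=w_{\ell/8}$ and $k=\lceil9D\rceil\le10D$. Define
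$$
Z_b(x)=\sum_uw(u)\big(b-d_X(u,x)\big)_+^k,\qquad
\varphi_u(x)=\frac{w(u)\big(\ell-d_X(u,x)\big)_+^k}{Z_\ell(x)}.
$$
These functions have the stated sum, support, equivariance and locality.

By (4), $w(B(x,\ell/4))\ge\lambda^{-4}$ and $w(B(x,2\ell))\le\lambda^5$. Let $t\le\ell/4$. Then $Z_{\ell-t}(x)\ge\lambda^{-4}(\ell/2)^k$. Minkowski's inequality and $\lambda^{9/k}\le2$ give
$$
Z_{\ell+t}(x)^{1/k}\le Z_{\ell-t}(x)^{1/k}+2t\lambda^{5/k}\le(1+8t/\ell)\,Z_{\ell-t}(x)^{1/k}.
$$
For $y\in B(x,t)$, the triangle inequality gives
$$
\frac{w(u)(\ell-t-d_X(u,x))_+^k}{Z_{\ell+t}(x)}\le\varphi_u(y)\le\frac{w(u)(\ell+t-d_X(u,x))_+^k}{Z_{\ell-t}(x)}.
$$
Summing over $u$ yields
$$
\sum_u\min_{B(x,t)}\varphi_u\ge e^{-80Dt/\ell},\qquad\sum_u\max_{B(x,t)}\varphi_u\le e^{80Dt/\ell}.\tag{5}
$$

If $r\le\ell/4$, which includes the case $a\le1$, take $t=r$. Otherwise let $i=\lceil\log_2(4r/\ell)\rceil\le4r/\ell$. Cover $B(x,r)$ by at most $\lambda^i\le e^{3Dr/\ell}$ balls of radius $t=2^{-i}r\le\ell/4$, and apply (5) to each. Both claims follow, since $t\le r$ and $83Dr/\ell\le a$. ∎

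### A.2 Proof of Lemma 2

Given the earlier rounds, the set $U$, the pieces and the types are fixed. For nonempty $A\subset U$, the definition of $\mu$ gives
$$
\sum_{Q\supset A}\mu(Q)=\sum_u\min_A\varphi_u,\qquad\sum_{Q\cap A\ne\emptyset}\mu(Q)=\sum_u\max_A\varphi_u.\tag{6}
$$
Together with Lemma 1, this implies
$$
\sum_\tau\mu_\tau s_\tau=\sum_Q\mu(Q)|Q^+|=\sum_{x\in U^+}\ \sum_{Q\cap B(x,r)\ne\emptyset}\mu(Q)\le e^a|U^+|.\tag{7}
$$

**Colors on a small set.** Let $A\subset U$ be nonempty, with diameter at most $\ell$ and $\sum_u\min_A\varphi_u\ge e^{-a}$. Distinct types of pieces meeting $A$ have distinct keys, so their clocks are independent. Put $\alpha_\tau=\min_Af_\tau$ and $\beta_\tau=\max_Af_\tau$, and let $\alpha$ and $\beta$ be their sums over $\tau$. By (6),
$$
e^{-a}\le\alpha\le\beta\le\sum_u\max_A\varphi_u.
$$
If $A$ contains a blank site, then $\xi_\tau>\eta\alpha_\tau$ for all $\tau$. Hence
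$$
\Pr(A\text{ contains a blank site})\le e^{-\eta\alpha}\le\exp(-\eta e^{-a}).\tag{8}
$$
If the color $\tau$ appears in $A$, then $t=\xi_\tau/\beta_\tau$ is at most $\eta$, and $\xi_\sigma\ge t\alpha_\sigma$ for all $\sigma\ne\tau$. This event has probability
$$
\int_0^\eta\beta_\tau e^{-\beta_\tau t}e^{-(\alpha-\alpha_\tau)t}\,dt\le\frac{\beta_\tau}\alpha(1-e^{-\eta\alpha}).
$$
Counting blank as a color, we obtain
$$
\mathbb E\,\#\{\text{colors in }A\}\le\frac\beta\alpha(1-e^{-\eta\alpha})+e^{-\eta\alpha}\le\frac\beta\alpha.\tag{9}
$$

**The case $a>1$.** If $\tau$ is the color of some site, then $\xi_\tau\le\eta\mu_\tau$, which has probability at most $\eta\mu_\tau$. By (7), $\mathbb EL\le\eta e^a|U^+|=e^{5a}|U^+|$.

A site $x\in U^+$ lies in $U'^+$ only if $B(x,r)$ contains a blank site. Intersect the sets from part 2 of Lemma 1 with $U$, and apply (8) to each nonempty one. The probability is at most $e^a\exp(-e^{3a})\le e^{-19a}$, because $e^{3a}\ge20a$ for $a\ge1$.

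**The case $a\le1$: the load.** Here $r\le\ell/100$. Let $\Lambda'_\tau=\Lambda_\tau\cap U'$, and let $\Omega_0$ be the set of blank sites. Then $U'=\Omega_0\cup\bigcup_\tau\Lambda'_\tau$.

Distinct components of $\Omega_\tau$ are more than $2r$ apart. Hence $\Omega_\tau^+$ is the disjoint union of $\Lambda_\tau^+$ and the sets $A^+$ of the small components. A small component $A$ adds at most $|A^+|$ to the load.

If $\Lambda_\tau$ has no rich site, it adds no load, and $\Lambda'_\tau=\Lambda_\tau$. If it has a rich site $y$, it adds at most $s_\tau$. In that case $(\Lambda'_\tau)^+$ is disjoint from $B(y,3M\ell)$, so $s_\tau+|(\Lambda'_\tau)^+|\le|\Lambda_\tau^+|$. Summing over colors gives
$$
L+|U'^+|\le|\Omega_0^+|+\sum_\tau|\Omega_\tau^+|=\sum_{x\in U^+}\#\{\text{colors in }B(x,r)\cap U\}.
$$
By (9) and Lemma 1, the expectation is at most $e^{2a}|U^+|$.

**The case $a\le1$: the remaining sites.** By (8), $\mathbb E|\Omega_0^+|\le e^{-6/e}|U^+|\le|U^+|/8$.

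Fix $\tau$. The following selection is used only in the analysis and does not depend on the clocks of this round. Go through the sites of $U$ in order of decreasing $f_\tau$, and keep a site if it is more than $2\ell$ from every site kept so far. No piece contains two kept sites, so the sum of $f_\tau$ over the kept sites is at most $\mu_\tau$. Call a kept site $z$ *active* if $\xi_\tau\le\eta f_\tau(z)$. The number $\nu_\tau$ of active sites satisfies
$$
\mathbb E\,\nu_\tau\le\eta\mu_\tau.
$$
Every $y\in\Omega_\tau$ is within $2\ell$ of a kept site $z$ with $f_\tau(z)\ge f_\tau(y)$. This site is active, because $\xi_\tau\le\eta f_\tau(y)$.

Let $y\in\Lambda_\tau$. Its component contains a chain with steps at most $\ell$ from $y$ to a site outside $B(y,M\ell)$. For each integer $0\le i<M/6$, some site of the chain has distance from $y$ in $[6i\ell,(6i+1)\ell]$. So some active site has distance from $y$ in $[(6i-2)\ell,(6i+3)\ell]$. These intervals are disjoint. Thus $B(y,M\ell)$ contains at least $M/6$ active sites.

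Choose a maximal set $Y\subset\Lambda'_\tau$ with pairwise distances greater than $2M\ell$. The balls $B(y,M\ell)$, $y\in Y$, are disjoint, so $|Y|\le6\nu_\tau/M$. The balls $B(y,3M\ell)$, $y\in Y$, cover $(\Lambda'_\tau)^+$. No site of $Y$ is rich, since rich sites are served. Hence $|(\Lambda'_\tau)^+|\le|Y|s_\tau$, and (7) gives
$$
\mathbb E\sum_\tau|(\Lambda'_\tau)^+|\le\frac{6\eta}M\sum_\tau\mu_\tau s_\tau\le\frac{36e}{900}|U^+|\le\frac18|U^+|.
$$
Adding the bound for $\Omega_0^+$ gives $\mathbb E|U'^+|\le|U^+|/4$. ∎

### A.3 Proof of Theorem 1

**The construction gives a patch system.** Every patch assigned to $y$ contains $B(y,r)$. The construction uses only distances, codes and the seed, so it is equivariant for every seed.

Consider a round at scale $\ell$. The color of $y$ depends on the pieces containing $y$ and, through their keys, on the pieces within $\ell$ of these. All of them lie in $B(y,5\ell)$, and their codes are determined by $X|B(y,5\ell+r)$. When $a\le1$ we have $r\le\ell$, and the tests for small components and rich sites involve only colors and distances within $O(M\ell)$ of $y$. By (A3), there is therefore an absolute constant $C_1\ge1$ such that the outcome of the round at $y$ is determined by
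$$
U\cap B(y,C_1\ell)\quad\text{and}\quad X|B(y,C_1\ell+r).
$$
By induction on $j$, the outcome of rounds $0,\dots,j$ at $y$ is the same in $X$ and in $X|A$ whenever
$$
A\supset B\big(y,\ r+C_1(\ell_0+\dots+\ell_j)\big).
$$
Set $\ell_0=R/(4C_1)$. All these radii are then at most $r+R/2\le R$. The event that $y$ never receives a patch in any round is thus also determined by $X|B(y,R)$. So $\mathcal P$ is an $(r,R)$-patch system.

**Part 1.** We have $\Pi_{gX}(g\cdot v)=g\cdot\Pi_Xv$, and the elements $gg_i$ represent the cosets of $\mathcal F(gX)$. Hence (2) is equivariant. Since $\mathcal P$ is equivariant, so is (3). Replacing $X$ by $X|B(x,R)$ changes neither $\mathcal P(X,x)$ nor the restrictions $X|P$ in (3). So (3) is $R$-local.

**Part 2.** By (2) and (3), the output at $x$ lies in the closed convex hull of the vectors
$$
\rho(g)\,\Phi\big(g^{-1}(X|P)\big)_{g^{-1}x},\qquad P\in\mathcal P(X,x),\ g\in\mathcal F(X|P).
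$$
If $\Psi$ is $r$-local, then $\Psi(X)_x=\rho(g)\Psi(g^{-1}(X|P))_{g^{-1}x}$. Each of the vectors is therefore within $c\|\Psi-\Phi\|_{K_1}$ of $\Psi(X)_x$.

If $\Phi$ is $r$-local, then each vector equals $\rho(g)\Phi(g^{-1}X)_{g^{-1}x}$, while $\Psi(X)_x=\rho(g)\Psi(g^{-1}X)_{g^{-1}x}$. Each vector is therefore within $c\|\Psi-\Phi\|_{K_2}$ of $\Psi(X)_x$.

Both bounds pass to the closed convex hull.

**Part 3.** Round $j$ has parameter $a_j=2^ja_0$, where $a_0=400C_1Dr/R$. Let $N_j$ be the expectation of $|U^+|$ at the start of round $j$, and let $L_j$ be the expected load of that round. Then $N_0=n$, the sequence $N_j$ is nonincreasing, and $N_j\to0$ by Lemma 2. Almost surely every site receives its patches in some round, so $\mathbb E\operatorname{load}(X)\le\sum_jL_j$.

Let $J$ be the first index with $a_J>1$. For $j>J$, Lemma 2 gives
$$
L_j\le e^{5a_j-19a_{j-1}}N_{j-1}\le e^{-9a_{j-1}}N_J.
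$$
Therefore
$$
\sum_{j\ge J}L_j\le(e^{5a_J}+1)N_J\le e^{6a_J}N_J.\tag{10}
$$
If $J=0$, the expected load is at most $e^{6a_0}n$.

Suppose $J\ge1$. Then $a_J\le2$, $2^{-J}<a_0$, and $N_j\le4^{-j}n$ for $j\le J$. So (10) is at most $e^{12}a_0n$. Since $e^{2a}-1\le7a$ on $[0,1]$, the earlier rounds satisfy
$$
\sum_{j<J}L_j\le\sum_{j<J}\big(e^{2a_j}N_j-N_{j+1}\big)\le n+7\sum_{j<J}a_j4^{-j}n\le(1+14a_0)n.
$$
In both cases $\mathbb E\operatorname{load}(X)\le\exp\big((14+e^{12})a_0\big)\,n$. The cost is at most $m\operatorname{load}(X)$, which completes the proof. ∎

### A.4 Proofs of Theorems 2 and 3

**The inputs.** Let $1\le q\le d/2$, and regard $\mathbb C^q$ as a real subspace of $\mathbb R^d$. Choose a small $h>0$, then a large integer $N$, and then a small angle $\delta\in(0,\pi/N)$. For $z\in\mathbb Z^q$, put
$$
\sigma_z=\operatorname{diag}(e^{i\delta z_1},\dots,e^{i\delta z_q}),\qquad p(z)=\frac h\delta\,\sigma_z(1,\dots,1)^{\mathsf T}.
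$$
Define
$$
\Gamma=\{1,\dots,N\}^q,\qquad \Delta_t=\{v\in\mathbb Z^q:h|v|\le t\},\qquad \Gamma^\circ=\{z:z+\Delta_R\subset\Gamma\}.
$$
The rotations $\sigma_v$, $v\in\Gamma-\Gamma$, are distinct. We have $|p(z)-p(z')|\le h|z-z'|$, with equality in the limit $\delta\to0$. Take $\delta$ so small that, for $z,z'\in\Gamma$ and $t\in\{r,R\}$, the inequality $|p(z)-p(z')|\le t$ holds exactly when $z-z'\in\Delta_t$.

The input $X$ is the cloud $p(\Gamma)$ with an injective labeling $\pi:\Gamma\to\mathbb N$. The *window* at $z\in\Gamma^\circ$ is the map $\omega_z:\Delta_R\to\mathbb N$ given by $\omega_z(v)=\pi(z+v)$.

**Each window forces an orientation.** Fix the seed. An *environment* is a labeled cloud that contains the origin and lies in the closed ball of radius $r$ around it. A backbone is the same thing as an arbitrary real function $f$ on environments. A query reveals $f$ at the environments that occur in it as translated $r$-balls.

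The $R$-ball at $p(z)$ is the image under $\sigma_z$ of the cloud $p(\Delta_R)$ labeled by $\omega_z$. By equivariance and locality, the output at $p(z)$ is therefore a functional $\Theta_\omega(f)$ that depends only on $\omega=\omega_z$. It involves finitely many values of $f$.

Consider $f=0$, and the indicator of the $O(d)$-orbit of the environment of $p(z)$. Both backbones are equivariant, so $\Theta_\omega$ takes the values $0$ and $1$ on them. Pass from the first to the second by changing the finitely many values involved one at a time. This yields an environment $b(\omega)$ in that orbit, and two backbones that differ only at $b(\omega)$ but give different values of $\Theta_\omega$. Fix one such $b(\omega)$ for each $\omega$. It must occur in some query on every input that has the window $\omega$, since otherwise the two backbones would give the same answers.

There is a real-linear isometry $\theta(\omega):\mathbb C^q\to\mathbb R^d$ such that $b(\omega)$ consists of the points $\theta(\omega)(p(v)-p(0))$, $v\in\Delta_r$, with labels $\omega(v)$. Put
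$$
g_z=\theta(\omega_z)\sigma_{-z},\qquad A_g=\{z\in\Gamma^\circ:g_z=g\}.
$$
Then $b(\omega_z)$ is the image under $g_z$ of the environment of $p(z)$.

**Different orientations cannot share sites.** We claim that
$$
\operatorname{cost}(X)\ge\sum_g|A_g+\Delta_{r-h}|.\tag{11}
$$
Fix one occurrence of $b(\omega_z)$ in the queries for each $z\in\Gamma^\circ$. Given $g$ and $y\in A_g+\Delta_{r-h}$, choose $z\in A_g$ with $y-z\in\Delta_{r-h}$. Map $(g,y)$ to the site labeled $\pi(y)$ in the occurrence for $z$. It suffices to show that this map is injective.

Suppose that $(g,y)$ and $(g',y')$, with chosen centers $z$ and $z'$, map to the same site $x$ of the same query. The labels give $y=y'$. Let $v$ be a signed coordinate vector of $\mathbb Z^q$. The occurrence for $z$ contains the site
$$
x+g\big(p(y+v)-p(y)\big),
$$
with label $\pi(y+v)$. This site is within $h$ of $x$, hence within $r$ of the center of the occurrence for $z'$. It therefore belongs to that occurrence, in which the only site with this label is $x+g'(p(y+v)-p(y))$. The $2q$ vectors $p(y+v)-p(y)$ span $\mathbb C^q$ over $\mathbb R$. Hence $g=g'$, which proves (11).

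**Proof of Theorem 2.** Take $q=\lfloor d/2\rfloor$, and let $\pi$ be a uniformly random bijection from $\Gamma$ to $\{1,\dots,N^q\}$. Fix $z\in\Gamma^\circ$. For $z'\in\Gamma^\circ$ with $z'-z\notin\Delta_{2R}$, the two windows use disjoint sets of sites, and the law of $(\omega_z,\omega_{z'})$ does not depend on $z'$. The equality $g_z=g_{z'}$ reads
$$
\theta(\omega_z)\sigma_{z'-z}=\theta(\omega_{z'}).
$$
For a given pair of windows, this holds for at most one value of $z'-z$. The probabilities of these equalities therefore sum to at most one, and
$$
\mathbb E_\pi|A_{g_z}|\le|\Delta_{2R}|+1.
$$

Let $I=[-\frac12,\frac12]^q$. Let $\mathbb B\subset\mathbb R^q$ be the centered ball of radius $r/h-1-\sqrt q$, and let $V$ be its volume. Rounding to a nearest lattice point shows that $I+\mathbb B\subset\Delta_{r-h}+I$. The Brunn–Minkowski inequality states that $\operatorname{vol}(E+E')^{1/q}\ge\operatorname{vol}(E)^{1/q}+\operatorname{vol}(E')^{1/q}$ for nonempty compact $E,E'\subset\mathbb R^q$. Applied to $A+I$ and $\mathbb B$, it gives
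$$
|A+\Delta_{r-h}|\ge\big(|A|^{1/q}+V^{1/q}\big)^q
$$
for every finite nonempty $A\subset\mathbb Z^q$. By (11),
$$
\operatorname{cost}(X)\ge\sum_{z\in\Gamma^\circ}\Big(1+\big(V/|A_{g_z}|\big)^{1/q}\Big)^q .
$$
Each term is a convex decreasing function of $|A_{g_z}|$. Jensen's inequality gives
$$
\mathbb E_\pi\operatorname{cost}(X)\ge|\Gamma^\circ|\bigg(1+\Big(\frac V{|\Delta_{2R}|+1}\Big)^{1/q}\bigg)^q.
$$
This holds for every seed, so some labeling has at least this expected cost over the seed. As $N\to\infty$ we have $|\Gamma^\circ|/|\Gamma|\to1$. As $h\to0$ we have $V/(|\Delta_{2R}|+1)\to(r/2R)^q$. This proves the first inequality. The second follows from $\lfloor d/2\rfloor\ge d/3$ and $\log(1+t)\ge4t/5$ for $0\le t\le1/4$. ∎

**Proof of Theorem 3.** We use the canonical Ramsey theorem of Erdős and Rado (1950). It states that for every map $\theta$ on the increasing tuples of natural numbers of a fixed length, there are an infinite set $H\subset\mathbb N$ and a set $I$ of positions with the following property: two increasing tuples from $H$ have the same value of $\theta$ exactly when they agree at all positions in $I$.

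Take $q=1$, and apply this to our map $\theta$ on increasing windows. We choose labels $\pi(1)<\dots<\pi(N)$ in $H$ so that all $g_z$ are distinct.

If $I$ is empty, then $\theta$ is constant on these windows. Any choice works, since the rotations $\sigma_{-z}$ are distinct.

Otherwise let $v$ be the largest position in $I\subset\Delta_R$, and choose the labels from left to right. The value $g_z$ is determined once $\pi(z+v)$ has been chosen, and different choices of this label give different values. Only finitely many choices repeat an earlier $g_{z'}$, so we can avoid them.

Now (11) gives $\operatorname{cost}(X)\ge|\Gamma^\circ|(|\Delta_r|-2)$. For large $N$ we also have
$$
N\lfloor r/h\rfloor\le\sum_x|B(x,r)|\le N|\Delta_r|.
$$
Taking $h$ small and then $N$ large proves both inequalities. ∎

### A.5 Proof of Proposition 1

For each ordering of a cloud, list its labels followed by its pairwise squared distances, and take the lexicographically least list. This list determines the cloud up to congruence. Let the code record the number of points and the labels in self-delimiting binary. After that, let it record, in a fixed order, whether the $i$-th squared distance exceeds $t$, for all $i$ and all rational $t$.

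Fix the seed, $n$ and the labels. Each bit of the code of a subcloud is a semialgebraic condition on the configuration, and so is the congruence of two subclouds. Given the outcomes of earlier tests, the quantities $w_s$, $\varphi_u$, $\mu$ and $f_\tau$ are semialgebraic functions. Thus every run of the construction consists of finitely many semialgebraic tests, taken from a countable list.

The boundary of a semialgebraic set has measure zero, so the union of the boundaries of all these tests is a null set. At a configuration outside this union, the finitely many tests in its run have constant outcomes on a neighborhood. The patches are constant on that neighborhood. ∎
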